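\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[algosection,boxruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TR}{T^{\rm R}}

\begin{document}

\title{$2$-norm error bounds without look-ahead for Lanczos approximations, optimal up to a constant for Stieltjes and completely monotone functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ Lanczos steps have been carried out in exact arithmetic for a hermitian matrix $A$ of order $n$, and that a lower bound $a$ on its spectrum is known. We show that the Gauss--Radau modification of the Lanczos matrix yields an upper bound for $v_{m+1}^Hh(A)v_{m+1}$, with $v_{m+1}$ the last Lanczos vector, whenever $h$ is continuous and $(t-a)h(t)$ is concave. This gives an explicit upper bound for the $2$-norm error of the current Lanczos approximation to $f(A)b$, for every $f\in C^1[a,\infty)$ with $f(t)=o(t^m)$. No additional Lanczos steps are needed. If $n\ge 3m+1$, the bound exceeds the smallest one that can be inferred from the $m$ steps and from $a$ by a factor of at most $2$ for Stieltjes functions, and at most $16$ for completely monotone functions, provided their singularities lie to the left of $a$. For rational Stieltjes functions, a variant with factor $3$ is updated at a cost independent of $n$ and $m$. On a model problem with condition number $\kappa$, the bound is asymptotically within a factor $1.62$ of the true error, whereas the $k$-node bound from Lanczos restart recovery is too large by at least $\kappa^{1/4}/\sqrt{2k-1}$.
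\end{abstract}

\section{Introduction}
This paper is about deciding when to stop the Lanczos iteration for $f(A)b$, where $A\in\C^{n\times n}$ is hermitian and a number $a\le\lambda_{\min}(A)$ is known. The issue is already visible for a linear system $Ax=b$ with $a>0$. The error of the $m$-th conjugate gradient (CG) iterate $x_m$ satisfies
\[
\|A^{-1}b-x_m\|\le \|b-Ax_m\|/a ,
\]
where $\|\cdot\|$ is the $2$-norm. This bound is safe, but it ignores most of what the iteration has revealed about $A$, and it can be far too large. Hallman \cite{Hallman} determined the smallest bound for CG that the computed coefficients and $a$ allow.

For matrix functions, Frommer, Kahl, Lippert and Rittich \cite{FKLR} obtain bounds from a secondary Lanczos process which starts at the Lanczos vector $v_{m+1}$. Their main theorem recovers $k$ steps of this process, at cost $\mathcal O(k^2)$, from about $k$ further steps of the primary one. Gauss--Radau quadrature then bounds the error of $x_m$ from above if
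\begin{equation}\label{rat:eq}
f(t)=\sum_{i=1}^p\frac{\omega_i}{t-\sigma_i}
\end{equation}
has positive weights $\omega_i$ and poles $\sigma_i\le0<a$. The method extends to Stieltjes functions \cite{FS}. It has three limitations. It needs a look-ahead $k$, whose proper size depends on the problem. It needs a sign condition on a derivative of order $2k-1$, so that it gives only estimates for complex poles. Finally, it does not tell how far the bound is from the best one the data would permit.

We address these points by using the primary tridiagonal matrix itself. Theorem~\ref{radau:thm} replaces the sign condition by a concavity condition, which can be enforced by passing to a majorant. The resulting bound $u_m$ is available at step $m$ and is valid for all $f\in C^1[a,\infty)$ with $f(t)=o(t^m)$, in particular for (\ref{rat:eq}) with arbitrary weights and arbitrary poles outside $[a,\infty)$.

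Our main result, Theorem~\ref{main:thm}, measures the quality of $u_m$. For the functions bounded in \cite{FKLR,FS} and $n\ge3m+1$, there are matrices with spectrum in $[a,\infty)$ which produce the same first $m$ Lanczos steps and whose error comes arbitrarily close to $u_m/2$, or exceeds it. Hence no method using the same information can improve $u_m$ by more than a factor $2$. The same holds with the factor $16$ for functions which are completely monotone on a neighborhood of $[a,\infty)$, such as $e^{-t}$. These factors do not depend on $m$, on the condition number or on the number of poles. Section~\ref{alg:sec} gives short recurrences, and section~\ref{comp:sec} discusses earlier work in more detail. We assume exact arithmetic throughout.

\section{Lanczos process and Lanczos approximations}\label{lanczos:sec}
We write $M\succeq M'$ if $M-M'$ is positive semidefinite, and $e_j$ for the $j$-th canonical unit vector of the appropriate dimension. Let $A\succeq aI$, $b\neq0$ and $m\geq1$. If no breakdown occurs, $m$ Lanczos steps with $v_1=b/\|b\|$ produce orthonormal vectors $v_1,\dots,v_{m+1}$ with
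\begin{equation}\label{lanczos:eq}
AV_m=V_mT_m+\beta_mv_{m+1}e_m^H,\qquad V_m=[v_1|\dots|v_m].
\end{equation}
The real symmetric tridiagonal matrix $T_m$ has diagonal $\alpha_1,\dots,\alpha_m$ and off-diagonal $\beta_1,\dots,\beta_{m-1}$, and all $\beta_j$ are positive. Its eigenvalues $\theta_1<\dots<\theta_m$ strictly interlace those of $V_{m+1}^HAV_{m+1}$, so $\theta_1>a$. With $p_m(t)=\det(tI-T_m)$ and $B_m=\beta_1\cdots\beta_m$ we have
\begin{equation}\label{pm:eq}
p_m(A)v_1=B_mv_{m+1}.
\end{equation}

From now on, $f:[a,\infty)\to\C$ is continuously differentiable and $f(t)=o(t^m)$ for $t\to\infty$. The $m$-th Lanczos approximation to $f(A)b$ is
\[
x_m=\|b\|\,V_mf(T_m)e_1 .
\]
It equals $q(A)b$, where $q$ is the polynomial of degree less than $m$ which interpolates $f$ at the $\theta_j$ \cite{Saad}. The following representation of its error by a divided difference is well known, see \cite{EE}.

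\begin{lemma}\label{error:lem}
Put $g_m(t)=\|b\|B_m\,f[\theta_1,\dots,\theta_m,t]$. Then $g_m$ is continuous on $[a,\infty)$, it tends to $0$ at infinity, and
\[
\|f(A)b-x_m\|^2=v_{m+1}^HF_m(A)v_{m+1},\qquad F_m=|g_m|^2 .
\]
\end{lemma}
\begin{proof}
We have $f(t)-q(t)=f[\theta_1,\dots,\theta_m,t]\,p_m(t)$. This gives the properties of $g_m$, and together with (\ref{pm:eq}) it gives $f(A)b-x_m=g_m(A)v_{m+1}$.
\end{proof}

For the rational function (\ref{rat:eq}) we get
\begin{equation}\label{grat:eq}
g_m(t)=\sum_{i=1}^p\frac{\omega_i\rho_m^{(i)}}{t-\sigma_i},\qquad \rho_m^{(i)}=\frac{\|b\|B_m}{p_m(\sigma_i)} .
\end{equation}
The numbers $\rho_m^{(i)}$ are the residual coefficients of the shifted systems, which the multishift CG method computes anyway.

We will distinguish three properties of $g_m$.
\begin{itemize}
\item[(S)] $g_m$ or $-g_m$ has the form $\int_{(-\infty,a)}(t-\sigma)^{-1}d\mu(\sigma)$ with a positive measure $\mu$.
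\item[(C)] $g_m$ or $-g_m$ is completely monotone on $(a,\infty)$.
\item[(M)] $|g_m|$ is nonincreasing.
\end{itemize}
Property (S) holds for all $m$ if $f(t)=\int(t-\sigma)^{-1}d\omega(\sigma)$ is a Stieltjes function whose positive measure $\omega$ is supported in $(-\infty,a)$. Indeed, the numbers $p_m(\sigma)$ in (\ref{grat:eq}) then all have the same sign. This covers the functions for which \cite{FKLR,FS} give bounds, for example $t^{-1/2}$ and its Zolotarev approximations.

Property (C) holds for all $m$ if $f$ is completely monotone on an open interval containing $[a,\infty)$. This is because the $j$-th derivative of $g_m$ at $t$ is a positive multiple of a value of $f^{(m+j)}$. Examples are $e^{-t}$ and, for $a>0$, all powers $t^{-\gamma}$ with $\gamma>0$.

To make precise what can be known after $m$ steps, we put
\[
\cA_m=\{A'\in\C^{n\times n}\mbox{ hermitian}:\ A'\succeq aI,\ A'V_m=AV_m\}
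\]
and, for $x\in\C^n$,
\[
\cE_m(x)=\sup_{A'\in\cA_m}\|f(A')b-x\| .
\]
All matrices in $\cA_m$ have the same relation (\ref{lanczos:eq}), and thus the same $x_m$ and $g_m$. So $\cE_m(x)$ is the smallest bound on the error of $x$ which is guaranteed by $a$, $b$ and the $m$ matrix-vector products.

\section{Gauss--Radau bounds under a concavity condition}
The Gauss--Radau modification with prescribed node $a$, cf.\ \cite{GM}, is
\[
\TR=\begin{bmatrix}T_m&\beta_me_m\\ \beta_me_m^H&a+\delta_m\end{bmatrix},
\qquad \delta_m=\beta_m^2\,e_m^H(T_m-aI)^{-1}e_m .
\]
The matrix $\TR-aI$ is positive semidefinite and singular, so the eigenvalues of $\TR$ are $a=t_0<t_1<\dots<t_m$. Let $w_j>0$ be the square of the \emph{last} component of the normalized eigenvector for $t_j$. We work with the rule
\[
\cR[h]=e_{m+1}^Hh(\TR)e_{m+1}=\sum_{j=0}^mw_jh(t_j).
\]
For $s>0$, a Schur complement gives
\begin{equation}\label{D:eq}
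\cR\Big[\frac1{t-a+s}\Big]=\frac1{D_m(s)},\qquad D_m(s)=s+\psi_m(s),
\end{equation}
where the function
\[
\psi_m(s)=\delta_m-\beta_m^2\,e_m^H\big(T_m+(s-a)I\big)^{-1}e_m
\]
is nonnegative and nondecreasing.

\begin{theorem}\label{radau:thm}
Let $h:[a,\infty)\to\mathbb R$ be continuous and put $\varphi(t)=(t-a)h(t)$.
\begin{itemize}
\item[(i)] If $\varphi$ is concave, then
\begin{equation}\label{radau:eq}
v_{m+1}^Hh(A)v_{m+1}\le\cR[h].
\end{equation}
\item[(ii)] Conversely, if (\ref{radau:eq}) holds for $m=1$ and all $A\succeq aI$ and $b$ of order $3$, then $\varphi$ is concave.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We construct a polynomial of degree at most $2m$ which lies above $p_m^2h$ and agrees with it at the $t_j$. Put $\chi_j(t)=\prod_{i\ne j}(t-t_i)$. By Cramer's rule,
\[
\frac{p_m(t)}{\det(tI-\TR)}=e_{m+1}^H(tI-\TR)^{-1}e_{m+1}=\sum_{j=0}^m\frac{w_j}{t-t_j},
\]
and therefore $p_m=\sum_jw_j\chi_j$.

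For $j\ne k$, let $\ell_{jk}$ be the affine function which interpolates $\varphi$ at $t_j$ and $t_k$. For $j\ge1$, let $\ell_{jj}$ be a supporting line of $\varphi$ at $t_j$. Finally, let $\ell_{00}(t)=h(a)(t-a)$, the tangent at $a$. We claim that
\begin{equation}\label{sign:eq}
\chi_j\chi_k\,(\ell_{jk}-\varphi)\ge0\quad\mbox{on }[a,\infty)\mbox{ for all }j,k .
\end{equation}
For $j=k$ this holds because $\ell_{jj}\ge\varphi$. For $j\neq k$, the polynomial $\chi_j\chi_k$ is $(t-t_j)(t-t_k)$ times a square. By concavity, $\ell_{jk}-\varphi$ is nonpositive between $t_j$ and $t_k$ and nonnegative elsewhere. This proves (\ref{sign:eq}).

Summing (\ref{sign:eq}) with the weights $w_jw_k$ shows that
\[
Q=\sum_{j,k=0}^mw_jw_k\,\chi_j\chi_k\,\ell_{jk}\ \ge\ p_m^2\varphi\quad\mbox{on }[a,\infty).
\]
The polynomial $Q$ has degree at most $2m+1$. At $t_i$ only the term $j=k=i$ contributes, so $Q(t_i)=p_m(t_i)^2\varphi(t_i)$. Since $\chi_k(a)=\ell_{0k}(a)=0$ for $k\ge1$, all terms are divisible by $(t-a)^2$, except for the term $j=k=0$, which is $w_0^2\chi_0(t)^2h(a)(t-a)$. Hence $P=Q/(t-a)$ is a polynomial of degree at most $2m$ with
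\[
P\ge p_m^2h\ \mbox{ on }[a,\infty),\qquad P(t_i)=p_m(t_i)^2h(t_i),\quad i=0,\dots,m .
\]

By (\ref{lanczos:eq}), $A^jv_1=V_{m+1}(\TR)^je_1$ for $j\le m$. This implies $v_1^HP(A)v_1=e_1^HP(\TR)e_1$, and also $p_m(\TR)e_1=B_me_{m+1}$. With (\ref{pm:eq}) we obtain
\[
B_m^2\,v_{m+1}^Hh(A)v_{m+1}\le v_1^HP(A)v_1=e_1^H(p_m^2h)(\TR)e_1=B_m^2\,\cR[h].
\]

(ii) We may take $a=0$. Let $0<s'<s''$, $0<\vartheta<1$ and $\lambda=(1-\vartheta)s'+\vartheta s''$. Choose a symmetric $2\times2$ matrix $J$ with eigenvalues $s'$ and $s''$ whose normalized eigenvectors have the squared first components $(1-\vartheta)s'/\lambda$ and $\vartheta s''/\lambda$. Then $\lambda e_1^HJ^{-1}e_1=1$, so $J\succeq\lambda e_1e_1^H$. Thus for $\varepsilon>0$
\[
A=\begin{bmatrix}\varepsilon&\sqrt{\varepsilon\lambda}\,e_1^H\\ \sqrt{\varepsilon\lambda}\,e_1&J\end{bmatrix}\succeq0 .
\]
For $b=e_1$ we have $v_2=e_2$ and $\delta_1=\lambda$. Letting $\varepsilon\to0$ in (\ref{radau:eq}) gives $e_1^Hh(J)e_1\le h(\lambda)$, that is, $(1-\vartheta)\varphi(s')+\vartheta\varphi(s'')\le\varphi(\lambda)$.
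\end{proof}

\section{Error bounds from concave majorants}
Let $F\ge0$ be continuous on $[a,\infty)$ with $F(t)\to0$ at infinity. We denote by $\varphi_F$ the least concave majorant of $(t-a)F(t)$ on $[a,\infty)$ and put
\[
\widehat F(t)=\frac{\varphi_F(t)}{t-a}\quad(t>a),\qquad \widehat F(a)=\max F .
\]
We have $0\le\varphi_F(t)\le(t-a)\max F$. Being concave and nonnegative on a half-line, $\varphi_F$ is nondecreasing. The function $\widehat F$ is nonincreasing and satisfies $F\le\widehat F\le\max F$, so it is continuous also at $a$. Our error bound is
\begin{equation}\label{u:eq}
u_m=\cR[\widehat F_m]^{1/2}=\Big(\sum_{j=0}^mw_j\widehat F_m(t_j)\Big)^{1/2},\qquad F_m=|g_m|^2 .
\end{equation}

\begin{theorem}\label{main:thm}
Let $A\succeq aI$, let (\ref{lanczos:eq}) hold with $\beta_1,\dots,\beta_m>0$, and let $f\in C^1[a,\infty)$ with $f(t)=o(t^m)$.
\begin{itemize}
\item[(i)] We have $\|f(A)b-x_m\|\le\cE_m(x_m)\le u_m$.
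\item[(ii)] If $n\ge3m+1$, then $u_m\le C\,\cE_m(x_m)$, where
\[
C=2\ \mbox{ under {\rm(S)}},\qquad C=16\ \mbox{ under {\rm(C)}},\qquad C=46\ \mbox{ under {\rm(M)}}.
\]
\end{itemize}
\end{theorem}

For the rest of this section we shift $A$ and $f$ so that $a=0$. We abbreviate
\[
\cU[F]=\sup_{A'\in\cA_m}v_{m+1}^HF(A')v_{m+1},\qquad \Lambda[F]=\cR[\widehat F],
\]
so that $\cE_m(x_m)^2=\cU[F_m]$ and $u_m^2=\Lambda[F_m]$. Theorem~\ref{radau:thm} applies to every $A'\in\cA_m$ and gives
\begin{equation}\label{upper:eq}
\cU[F]\le\cU[\widehat F]\le\Lambda[F].
\end{equation}
This is part (i).

For part (ii) we have to exhibit matrices in $\cA_m$ with a large error. The first lemma supplies a family of candidates. For a probability measure $\eta$ on $[0,\infty)$ and $c>0$ we write $G_\eta(c)=\int(t+c)^{-1}d\eta(t)$.

\begin{lemma}\label{family:lem}
Let $\eta$ be a probability measure on $[0,\infty)$ which consists of at most $n-m$ atoms. Then there is $A'\in\cA_m$ whose spectral measure $\eta'$ with respect to $v_{m+1}$ satisfies
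\begin{equation}\label{parallel:eq}
G_{\eta'}=\frac{G_\eta}{1+\psi_mG_\eta}.
\end{equation}
If in addition $G_\eta\le1/D_m$ on $(0,\infty)$, then for all $c,c'>0$
\begin{equation}\label{quarter:eq}
\int\frac{d\eta'(t)}{(t+c)(t+c')}\ge\frac14\int\frac{d\eta(t)}{(t+c)(t+c')} .
\end{equation}
\end{lemma}

\begin{proof}
Take a symmetric matrix $J\succeq0$ of order at most $n-m$ whose spectral measure with respect to $e_1$ is $\eta$, and put
\[
M=\begin{bmatrix}T_m&\beta_me_me_1^H\\ \beta_me_1e_m^H&J+\delta_me_1e_1^H\end{bmatrix}.
\]
The Schur complement of $T_m$ in $M$ is $J$, so $M\succeq0$. Extend $V_{m+1}$ to a matrix $W$ with as many orthonormal columns as the order of $M$. Then $A'=WMW^H$ belongs to $\cA_m$. The trailing block of $(M+cI)^{-1}$ is $(J+cI+\psi_m(c)e_1e_1^H)^{-1}$, and the Sherman--Morrison formula gives (\ref{parallel:eq}).

For $c<c'$ it follows that
\[
G_{\eta'}(c)-G_{\eta'}(c')=
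\frac{G_\eta(c)-G_\eta(c')+\big(\psi_m(c')-\psi_m(c)\big)G_\eta(c)G_\eta(c')}
{\big(1+\psi_m(c)G_\eta(c)\big)\big(1+\psi_m(c')G_\eta(c')\big)} .
\]
The last term in the numerator is nonnegative. If $G_\eta\le1/D_m$, then $\psi_mG_\eta\le1$, so the denominator is at most $4$. Division by $c'-c$ gives (\ref{quarter:eq}). The case $c=c'$ follows by continuity.
\end{proof}

The second lemma chooses $\eta$. Each weight $w_j$ is moved to two points at which the majorant is nearly attained.

\begin{lemma}\label{kernel:lem}
Let $n\ge3m+1$, and let
\[
F(t)=\iint\frac{d\pi(c,c')}{(t+c)(t+c')}
\]
with a positive measure $\pi$ on $(0,\infty)^2$ and $F(0)<\infty$. Then $\Lambda[F]\le4\,\cU[F]$.
\end{lemma}

\begin{proof}
The function $F$ is continuous and decreases to $0$, so $\widehat F(0)=F(0)$. Fix $\varepsilon>0$. On the real line, the least concave majorant of a function is the supremum of its chords \cite[Cor.~17.1.5]{Rock}. Hence for $j=1,\dots,m$ there are $s_j',s_j''\ge0$ and $\vartheta_j\in[0,1]$ with $t_j=(1-\vartheta_j)s_j'+\vartheta_js_j''$ and
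\[
(1-\vartheta_j)s_j'F(s_j')+\vartheta_js_j''F(s_j'')\ge t_j\big(\widehat F(t_j)-\varepsilon\big).
\]
Let $\eta$ have mass $w_0$ at $0$ and, for each $j\geq1$, the masses
\[
w_j\frac{(1-\vartheta_j)s_j'}{t_j}\ \mbox{ at }s_j',\qquad
w_j\frac{\vartheta_js_j''}{t_j}\ \mbox{ at }s_j'' .
\]
This is a probability measure with at most $2m+1\le n-m$ atoms, and $\int F\,d\eta\ge\Lambda[F]-\varepsilon$. Since $s\mapsto s/(s+c)$ is concave, we have
\[
G_\eta(c)\le\frac{w_0}c+\sum_{j=1}^m\frac{w_j}{t_j}\cdot\frac{t_j}{t_j+c}=\frac1{D_m(c)}
\]
by (\ref{D:eq}). Integrating (\ref{quarter:eq}) with respect to $\pi$ now yields
\[
\cU[F]\ge\int F\,d\eta'\ge\tfrac14\big(\Lambda[F]-\varepsilon\big).
\]
As $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

{\em Proof of Theorem~\ref{main:thm}(ii).}
Write $F=F_m$. Under (S), $F$ has the form required in Lemma~\ref{kernel:lem}, with $\pi$ the image of $\mu\otimes\mu$ under $(c,c')=(-\sigma,-\sigma')$. This gives $C=2$.

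In the other two cases we construct a function $H$ of the form in Lemma~\ref{kernel:lem} such that
\begin{equation}\label{sandwich:eq}
\gamma F(Kt)\le H(t)\le F(t)+\tau\widehat F(t)\qquad(t\geq0)
\end{equation}
for some $K\ge1$ and $\gamma,\tau>0$. The least concave majorant of $tF(Kt)$ is $\varphi_F(Kt)/K\ge\varphi_F(t)/K$. The first inequality in (\ref{sandwich:eq}) therefore gives $\Lambda[H]\ge(\gamma/K)\Lambda[F]$. The second one and (\ref{upper:eq}) give $\cU[H]\le\cU[F]+\tau\Lambda[F]$. By Lemma~\ref{kernel:lem},
\begin{equation}\label{absorb:eq}
\cU[F]\ge\Big(\frac{\gamma}{4K}-\tau\Big)\Lambda[F].
\end{equation}
In both constructions $H(0)=F(0)$, so only $t>0$ has to be checked in (\ref{sandwich:eq}). We use a parameter $0<r<1$ and the inequality
\begin{equation}\label{running:eq}
sF(s)\le\varphi_F(t)=t\widehat F(t)\quad\mbox{for }0\le s\le t .
\end{equation}

Assume (C). Then $F=g_m^2$ is completely monotone and vanishes at infinity. By Bernstein's theorem, $F(t)=\int e^{-st}d\nu(s)$ with a finite positive measure $\nu$ on $(0,\infty)$. Put
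\[
H(t)=\int\frac{d\nu(s)}{(1+st/r)^2}=\int_0^\infty ye^{-y}F(yt/r)\,dy .
\]
The first expression has the required form, with $c=c'=r/s$. Since $(1+z)^{-2}\ge e^{-2z}$, it also shows that $H(t)\ge F(2t/r)$. In the second expression, the range $y\ge r$ contributes at most $F(t)$. For $y<r$ we have $yF(yt/r)\le r\widehat F(t)$ by (\ref{running:eq}), so this range contributes at most $r^2\widehat F(t)$. Thus (\ref{sandwich:eq}) holds with $\gamma=1$, $K=2/r$ and $\tau=r^2$. For $r=1/16$ the factor in (\ref{absorb:eq}) is $r/8-r^2=1/256$, which gives $C=16$.

Assume (M). Then $F(t)=\nu((t,\infty))$ with a finite positive measure $\nu$ on $(0,\infty)$. Put
\[
H(t)=\int\Big(\frac{rs}{t+rs}\Big)^2d\nu(s).
\]
The integrand is at least $1/4$ for $s>t/r$, so $H(t)\ge F(t/r)/4$. Splitting the integral at $s=t$ and using (\ref{running:eq}) we get
\[
H(t)\le F(t)+\frac{r^2}{t^2}\int_{(0,t]}s^2d\nu(s)
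\le F(t)+\frac{2r^2}{t^2}\int_0^tsF(s)\,ds\le F(t)+2r^2\widehat F(t).
\]
Thus (\ref{sandwich:eq}) holds with $\gamma=1/4$, $K=1/r$ and $\tau=2r^2$. For $r=1/64$ the factor in (\ref{absorb:eq}) is $r/16-2r^2=1/2048>46^{-2}$. \qquad$\Box$

\medskip
The next result covers all other approximations $x$, in particular the earlier iterates $x_{m-k}$. It shows that a different approximation cannot lead to a much smaller guarantee either.

\begin{corollary}\label{any:cor}
Under the assumptions of Theorem~\ref{main:thm}, every $x\in\C^n$ satisfies
\[
\|x_m-x\|-u_m\le\|f(A)b-x\|\le\|x_m-x\|+u_m .
\]
If Theorem~\ref{main:thm}(ii) applies with the constant $C$, then
\[
u_m\le2C\,\cE_m(x)\quad\mbox{and}\quad\|x_m-x\|+u_m\le(1+2C)\,\cE_m(x).
\]
\end{corollary}

\begin{proof}
The first statement is the triangle inequality. For the second, apply Lemma~\ref{family:lem} to the unit mass at a point $R>0$. By (\ref{parallel:eq}), $G_{\eta'}(1)\le1/(R+1)$. For each $\varepsilon>0$ there is $M_\varepsilon$ with $F_m(t)\le\varepsilon+M_\varepsilon/(t+1)$, so $\int F_m\,d\eta'\to0$ as $R\to\infty$. Hence $x_m$ is a limit of vectors $f(A')b$ with $A'\in\cA_m$. This implies $\|x_m-x\|\le\cE_m(x)$, and therefore $\cE_m(x_m)\le\cE_m(x)+\|x_m-x\|\le2\cE_m(x)$.
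\end{proof}

\section{Evaluation by short recurrences}\label{alg:sec}
Formula (\ref{u:eq}) involves no vectors of length $n$, but it requires the eigenvalues of $\TR$ and a concave majorant. We now avoid the former and discretize the latter, at the price of a constant factor.

Start with $\delta_0=0$ and $D_0(s)=s$. The pivots in the factorizations of $T_m-aI$ and $T_m+(s-a)I$ give
\begin{equation}\label{rec:eq}
d_m=\alpha_m-a-\delta_{m-1},\qquad \delta_m=\frac{\beta_m^2}{d_m},\qquad
D_m(s)=s+\frac{\delta_mD_{m-1}(s)}{d_m+D_{m-1}(s)} .
\end{equation}
Indeed, their last pivots are $d_m$ and $d_m+D_{m-1}(s)$, so that $\psi_m(s)=\beta_m^2/d_m-\beta_m^2/(d_m+D_{m-1}(s))$. Recurrences of this kind are familiar from Gauss--Radau bounds for the $A$-norm in CG \cite{MT}.

Take a grid $0=s_{-1}<s_0<\dots<s_L$ and numbers $y_0,\dots,y_L$ with
\begin{equation}\label{y:eq}
y_j\ge s_j\max_{s_{j-1}\le s\le s_j}F_m(a+s),\qquad y_L\ge\sup_{s\ge s_L}sF_m(a+s).
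\end{equation}
The least nondecreasing concave function on $[0,\infty)$ above the points $(0,0)$ and $(s_j,y_j)$ has the form
\begin{equation}\label{hull:eq}
\widetilde\varphi(s)=\sum_{j=0}^L\nu_j\min\{s,s_j\},\qquad\nu_j\ge0 .
\end{equation}
Since the points are sorted, one convex hull scan finds the $\nu_j$ in $\mathcal O(L+1)$ operations. We put
\begin{equation}\label{ut:eq}
\widetilde u_m=\Big(2\sum_{j=0}^L\frac{\nu_js_j}{D_m(s_j)}\Big)^{1/2}.
\end{equation}

\begin{proposition}\label{grid:prop}
\begin{itemize}
\item[(i)] For every $f$ as in Theorem~\ref{main:thm}, (\ref{y:eq}) implies $u_m\le\widetilde u_m$.
\item[(ii)] Let $f$ be given by (\ref{rat:eq}) with $\omega_i>0$ and $c_i=a-\sigma_i>0$. For $\varepsilon>0$ take
\[
s_j=\varepsilon(1+\varepsilon)^{2j}\min_ic_i,\qquad y_j=s_jF_m(a+s_{j-1}),\qquad j=0,\dots,L,
\]
with $L$ the first index for which $s_L\ge\max_ic_i$. Then (\ref{y:eq}) holds and $\widetilde u_m\le\sqrt2\,(1+\varepsilon)\,u_m$.
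\end{itemize}
\end{proposition}

\begin{proof}
Let $a=0$, and put $\widetilde h(s)=\widetilde\varphi(s)/s$, extended continuously to $s=0$. From
\[
\min\{1,s_j/s\}\le\frac{2s_j}{s+s_j}\le2\min\{1,s_j/s\}
\]
and (\ref{D:eq}) we get $\cR[\widetilde h]\le\widetilde u_m^2\le2\cR[\widetilde h]$.

(i) The function $\widetilde h$ is nonincreasing, so $\widetilde h(s)\ge y_j/s_j\ge F_m(s)$ on $[s_{j-1},s_j]$. For $s\ge s_L$ we have $\widetilde\varphi(s)\ge y_L\ge sF_m(s)$. Thus $\widetilde\varphi$ is a concave majorant of $sF_m(s)$, and $\widetilde h\ge\widehat F_m$.

(ii) By (\ref{grat:eq}), $|g_m(s)|$ is a positive combination of the functions $1/(s+c_i)$. Hence $F_m$ is decreasing, and so is $sF_m(s)$ for $s\ge\max_ic_i$. This gives (\ref{y:eq}). We have $F_m(0)\le(1+\varepsilon)^2F_m(s_0)$, and $y_j=(1+\varepsilon)^2s_{j-1}F_m(s_{j-1})$ for $j\ge1$. So $y_j\le(1+\varepsilon)^2\varphi_{F_m}(s_j)$ for all $j$. The minimality of $\widetilde\varphi$ gives $\widetilde\varphi\le(1+\varepsilon)^2\varphi_{F_m}$, and therefore $\cR[\widetilde h]\le(1+\varepsilon)^2u_m^2$.
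\end{proof}

Algorithm~\ref{bound:alg} uses $\varepsilon=1/17$, for which $2\sqrt2(1+\varepsilon)<3$. It thus delivers
\[
\|f(A)b-x_m\|\le\widetilde u_m\le3\,\cE_m(x_m),
\]
where the second inequality assumes $n\ge3m+1$. The bound costs
\[
\mathcal O\big(p\,(1+\log(\max_ic_i/\min_ic_i))\big)
\]
operations per step, independently of $n$ and $m$. For complex poles or weights, the same algorithm gives a valid bound if the $y_j$ are obtained from enclosures of (\ref{grat:eq}) which satisfy (\ref{y:eq}).

\begin{algorithm}
\caption{Error bound for a rational Stieltjes function}\label{bound:alg}
choose $s_0,\dots,s_L$ as in Proposition~\ref{grid:prop}(ii) with $\varepsilon=1/17$\;
set $\delta_0=0$, $D_0(s_j)=s_j$ for all $j$, and $s_{-1}=0$\;
\For{$m=1,2,\dots$}{
perform one multishift CG step, giving $\alpha_m$, $\beta_m$, $\rho_m^{(i)}$ and $x_m$\;
compute $d_m$, $\delta_m$ and all $D_m(s_j)$ from (\ref{rec:eq})\;
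compute all $y_j=s_j|g_m(a+s_{j-1})|^2$ from (\ref{grat:eq})\;
compute the $\nu_j$ in (\ref{hull:eq}) and $\widetilde u_m$ from (\ref{ut:eq})\;
stop if $\widetilde u_m$ is below the tolerance\;
}
\end{algorithm}

\section{Comparison with existing methods}\label{comp:sec}
For $f(t)=1/t$, upper bounds on the $2$-norm error without look-ahead were given by Estrin, Orban and Saunders \cite{EOS}, and optimal ones by Hallman \cite{Hallman}. We do not improve on \cite{Hallman} for this function, and our notion of optimality is the one used there. Theorem~\ref{main:thm} carries it over, up to a constant, to Stieltjes and completely monotone functions.

For rational functions, Frommer and Simoncini \cite{FrSi} bound the error by the maximum of $|g_m|$ on the spectral interval. Under (M) this maximum is $|g_m(a)|$, and $u_m\le|g_m(a)|$ because $\widehat F_m\le F_m(a)$. Chen, Greenbaum, Musco and Musco \cite{CGMM} use a contour integral to bound the error for piecewise analytic functions by that of one shifted linear system, and Simunec \cite{Sim} treats rational Krylov methods in this way. To our knowledge, none of these bounds has been shown to lie within a constant factor of $\cE_m(x_m)$. The near-optimality results in \cite{CP,Schw} address a different question. They compare the error of $x_m$ with that of the best approximation from the Krylov subspace.

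Bounding an integral by means of a one-sided polynomial approximation, as in Theorem~\ref{radau:thm}, is the classical technique of Chebyshev, Markov and Stieltjes \cite{KN}. Its standard form requires a derivative of high order to have constant sign \cite{GM}. We have not found the concavity criterion in the literature. Extremal moment problems can also be treated numerically by semidefinite programming \cite{AFJOS,BP}, whereas (\ref{u:eq}) and (\ref{ut:eq}) need no such solver. The Gauss--Radau modification of the primary process was used in \cite{FLSS} to define new iterates. Least concave majorants, and the comparison of $\min\{1,s/t\}$ with $s/(s+t)$, are standard tools in real interpolation theory \cite{BL}.

We finally turn to Lanczos restart recovery \cite{FKLR,FS}. Let $u^{\rm GR}_{m,k}$ be its bound for the error of $x_m$, that is, the square root of the $k$-node Gauss--Radau approximation to $v_{m+1}^HF_m(A)v_{m+1}$ with one node at $a$. For Stieltjes functions, $u^{\rm GR}_{m-k,k}$ has the same value for all matrices in $\cA_m$ and is valid for each of them. It is thus at least $\cE_m(x_{m-k})$. For $n\ge3m+1$ and $1\le k\le m$, Corollary~\ref{any:cor} gives
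\[
u_m\le4\,u^{\rm GR}_{m-k,k},\qquad \|x_m-x_{m-k}\|+u_m\le5\,u^{\rm GR}_{m-k,k}.
\]
So no choice of the look-ahead gains more than a constant factor over $u_m$. In the other direction there is no such constant for any fixed $k$, as a shifted one-dimensional Laplacian shows.

\begin{proposition}\label{model:prop}
Let $f$ be given by (\ref{rat:eq}) with $\omega_i>0$ and $\sigma_p<\dots<\sigma_1<a$. Assume $c=a-\sigma_1\le4$ and put $\kappa=(c+4)/c$. For each $m$, let $A$ be the tridiagonal matrix of order $2m+1$ with diagonal entries $a+2$ and off-diagonal entries $1$. Let $b=e_1$ and $E_m=\|f(A)b-x_m\|$. Then for every fixed $k\geq1$
\[
\limsup_{m\to\infty}\frac{u_m}{E_m}\le1.62,\qquad
\liminf_{m\to\infty}\frac{u^{\rm GR}_{m,k}}{E_m}\ge\frac{\kappa^{1/4}}{\sqrt{2k-1}} .
\]
\end{proposition}

Here $\kappa$ is the limit of the condition numbers of $A-\sigma_1I$.

\begin{proof}
We have $v_j=e_j$, $\alpha_j=a+2$ and $\beta_j=1$. The eigenvalues of $A$ and of $T_m$ lie in $(a,a+4)$. Hence for $i>1$
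\[
\Big|\frac{\rho_m^{(i)}}{\rho_m^{(1)}}\Big|\le\Big(\frac{a+4-\sigma_1}{a+4-\sigma_i}\Big)^m\to0 .
\]
With $\gamma_m=\omega_1|\rho_m^{(1)}|$ it follows that, uniformly in $s\ge0$,
\begin{equation}\label{asym:eq}
F_m(a+s)=(1+o(1))\,\frac{\gamma_m^2}{(s+c)^2}.
\end{equation}

Up to order $2m$, the moments of $A-aI$ with respect to $e_{m+1}$ are those of the doubly infinite tridiagonal matrix with diagonal $2$ and off-diagonal $1$. These are the moments of the Chebyshev measure $ds/(\pi\sqrt{s(4-s)})$ on $[0,4]$. The spectral measures therefore converge weakly to this measure, and
\begin{equation}\label{Em:eq}
\frac{E_m^2}{\gamma_m^2}\to\frac1\pi\int_0^4\frac{ds}{(s+c)^2\sqrt{s(4-s)}}=\frac{c+2}{(c(c+4))^{3/2}} .
\end{equation}

The orthonormal polynomials of the Chebyshev measure have modulus $1,\sqrt2,\sqrt2,\dots$ at $s=0$. So the $k$-node Gauss--Radau rule has the weight $1/(2k-1)$ at this node, and $(u^{\rm GR}_{m,k})^2\ge F_m(a)/(2k-1)$ for $m\geq k$. By (\ref{asym:eq}) and (\ref{Em:eq}),
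\[
\liminf_{m\to\infty}\frac{(u^{\rm GR}_{m,k})^2}{E_m^2}\ge\frac{(c(c+4))^{3/2}}{(2k-1)\,c^2(c+2)}\ge\frac{\sqrt\kappa}{2k-1}.
\]

To estimate $u_m$, note that $(s+c)^2\ge4\,(s+c/3)(2c/3)$ and that $s/(s+c/3)$ is concave. With (\ref{asym:eq}) and (\ref{D:eq}) this gives
\[
u_m^2\le(1+o(1))\,\frac{3\gamma_m^2}{8c\,D_m(c/3)} .
\]
The numbers $z_m=\delta_m-\psi_m(s)$ satisfy $z_0=0$ and $z_m=1/(s+2-z_{m-1})$. They increase to the root $z<1$ of $z+1/z=s+2$. Since $\delta_m=m/(m+1)$, we obtain
\[
D_m(s)\to s+1-z=\frac{1-z}{z}\ge\frac{1-z}{\sqrt z}=\sqrt s .
\]
For $c\le4$ we have $(c+4)^{3/2}\le4(c+2)$, and so
\[
\limsup_{m\to\infty}\frac{u_m^2}{E_m^2}\le\frac{3\sqrt3}8\cdot\frac{(c+4)^{3/2}}{c+2}\le\frac{3\sqrt3}2<1.62^2 .
\]
\end{proof}

On this problem, restart recovery needs a look-ahead of at least order $\sqrt\kappa$ to match the asymptotic accuracy which $u_m$ has with none.

\section{Conclusions}
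The Gauss--Radau modification of the primary Lanczos matrix bounds quadratic forms in the last Lanczos vector under a simple concavity condition. Applied to a concave majorant, it gives an upper bound for the $2$-norm error of the current iterate for all $f\in C^1[a,\infty)$ with $f(t)=o(t^m)$. For $n\ge3m+1$ the bound is optimal up to the factor $2$, $16$ or $46$ under (S), (C) or (M), respectively.

We do not claim that these constants are sharp. Without (M), as may happen for complex poles, we have proved only that the bound is valid. Optimality refers to the information given by the $m$ steps and by $a$. The actual error can be much smaller than $\cE_m(x_m)$, and further knowledge of the spectrum may allow smaller bounds. We have not analyzed rounding errors and report no numerical experiments.

\end{document}
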